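# Representing the Coordinated: Limits of Proportional Representation in Strong Costly Voting Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2018) showed that no anonymous deterministic voting rule can always have a costly voting equilibrium and make every such equilibrium proportional. He asked whether this remains true for strong equilibria, in which coalitions may deviate.

We show that it does, and that even *one* proportional strong equilibrium cannot be guaranteed. This holds already for six voters, three seats and four candidates. For large $k$ and large electorates, it holds for $k$ seats and any number of candidates from $k+1$ to about $1.44k$. Randomising a few seats does not help: with $14k/13$ candidates and many voters, an anonymous rule with this guarantee must, at some profile, leave more than $k/13$ seats to chance. In contrast, suppose voters approve parties that can each fill all $k\ge2$ seats. We construct an anonymous deterministic rule, with ballots richer than approval ballots, that always has a strong costly voting equilibrium and whose strong equilibria all lie in the Droop core.

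## 1 Introduction

> In a really equal democracy, every or any section would be represented, not disproportionately, but proportionately. – John Stuart Mill, *Considerations on Representative Government* (1861).

Proportional representation (PR) is a promise made to groups: a large enough body of like-minded voters is owed its share of the seats. With approval preferences, proportionality conflicts with strategyproofness [15]. Lee [10] therefore proposed to judge a rule by whether its *equilibria* are proportional with respect to the true preferences. In his model voting has a small cost, so a voter abstains unless her ballot benefits her.

Two of his results concern rules whose equilibria are all proportional. The first is negative. No anonymous deterministic rule always has a costly voting equilibrium and ensures proportional justified representation (PJR) in each one. The second is positive. When the number of seats divides the number of voters, every *strong* costly voting equilibrium of his randomised GreedyMonroe rule satisfies PJR. He did not prove that these equilibria exist, and he left open whether the negative result extends to them [10, Section 4.1].

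There is reason to expect that it does not. His bad equilibria are failures of coordination, in which a group deserves a seat but no member can obtain it alone. Strong equilibrium removes such failures.

In this paper we identify a different obstacle. A voter who receives her worst outcome stays at home, and an anonymous rule cannot tell one absent voter from another. Any power it gives to a deserving group of absentees is therefore available to every equally large group of absentees. When there are few losing candidates, this can destroy every equilibrium. We then show that the obstacle can be overcome when seats are allocated to parties.

**Contributions.** Call a rule *strongly robust* if every preference profile admits a strong costly voting equilibrium satisfying PJR. There are $n$ voters, $m$ candidates and $k$ seats, and ballots may take any form.

Firstly, under a strongly robust rule every strong equilibrium lies in the core (Theorem 1). Guaranteeing one proportional strong equilibrium thus makes all of them proportional.

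Secondly, we answer Lee's question. No anonymous deterministic rule is strongly robust when $m=k+1$, $k\ge4$ and $k$ divides $n$. The same holds for large $n$ whenever $m(m-1)(m-2)<3k(k-1)(k-2)$. For $m=k+1$, $k\ge4$ and large $n$, such a rule cannot even guarantee one seat to a quarter of the electorate (Theorem 2).

Thirdly, we prove a lower bound on randomisation. Fix $m/k$ strictly between $1$ and $3^{1/3}$, and let $k$ and then $n$ be large. Any anonymous strongly robust rule must, at some profile, leave $\Omega(k)$ seats to chance (Theorem 3).

Finally, in the party-seat model with $k\ge2$ we construct an anonymous deterministic strongly robust rule (Theorem 4). It works for every $n$ and attains the Droop quota. Lee's impossibility for ordinary costly voting equilibria persists in that model, so there the two equilibrium concepts give opposite answers.

**Outline.** Section 2 sets out the model. Section 3 derives the powers that a strongly robust rule must give to coalitions. Section 4 contains the lower bounds and Section 5 the construction. Section 6 concludes.

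### 1.1 Related literature

**Proportionality and the core.** The core of an approval election was introduced by Aziz et al. [1], and PJR by Sánchez-Fernández et al. [16]. Brill et al. [3] proved that Proportional Approval Voting (PAV) selects from the core in party-approval elections. Becker, Greger and Peters [2] recently proved that the core is non-empty in every approval election. These results take preferences as given. Even in party-approval elections, anonymity and proportionality conflict with strategyproofness [4]. Our Lemma 3 refines the PAV swap argument of [1, 2, 3] by measuring quotas against turnout.

**Strong equilibria when voting is free.** Peleg [13] constructed voting rules that always have strong equilibria, and Peleg and Peters [14] applied his procedure to committees with ranked preferences. Moulin and Peleg [12] and Dutta and Sen [5] developed the general theory. Our Lemma 1 adapts the opposed-preferences argument of that theory. Our construction uses Moulin's proportional veto function [11], together with the standard implementation device of having voters announce a profile so that deviators can be punished. For approval elections, Haret et al. [7] relate proportionality axioms and the core to equilibria of budgeting games.

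**Costly voting.** Voters who abstain when indifferent are studied in [6, 9]. The closest work is [10]. From its impossibility proof we take the observation that a voter with her worst outcome abstains and is then interchangeable with any other absentee. Lee uses this to produce a bad equilibrium. We apply it to coalitions to rule out every equilibrium.

## 2 The model and strong costly voting equilibria

### 2.1 Model

There is a set $N$ of $n$ voters, a set $C$ of $m$ candidates, and $k<m$ seats. Voter $i$ approves $A_i\subseteq C$ and disapproves $D_i=C\setminus A_i$. As in [10], every subset is a possible approval set. For $T\subseteq C$ write $u_i(T)=|A_i\cap T|$. An outcome is a committee of exactly $k$ candidates.

Lotteries over outcomes are compared by the upward-lexicographic extension used in [10]. A voter first minimises the probability of utility $0$, then that of utility $1$, and so on. In particular, she strictly prefers a lottery with a better worst case.

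**Definition 1 [PJR and the core].** A committee $W$ satisfies *PJR* if $|W\cap\bigcup_{i\in S}A_i|\ge\ell$ for every positive integer $\ell$ and every $S\subseteq N$ with $|S|\ge\ell n/k$ and $|\bigcap_{i\in S}A_i|\ge\ell$.

A set $T$ *improves* $S$ (over $W$) if $u_i(T)>u_i(W)$ for all $i\in S$. The committee $W$ is in the *core* if no $T$ improves a non-empty $S$ with $|S|\ge|T|n/k$.

Core committees satisfy PJR. Our lower bounds need only a much weaker axiom.

**Definition 2 [$q$-representation].** Let $q\ge n/k$. A committee is *$q$-representative* if it contains every set $T$ that is the exact approval set of at least $|T|q$ voters.

PJR implies $(n/k)$-representation. A lottery has one of these properties if every committee in its support has it.

### 2.2 Equilibria

A *voting rule* consists of a finite ballot set, containing a distinguished ballot "abstain", and a map from ballot profiles to lotteries. It is *anonymous* if permuting the voters' ballots never changes the lottery. It is *deterministic* if it always returns a single committee.

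**Definition 3 [Strong costly voting equilibrium].** A ballot profile is a *strong equilibrium* if no non-empty coalition can change its ballots so that all its members are strictly better off. It is a *strong costly voting equilibrium* (SCVE) if, in addition, each voter who does not abstain would be strictly worse off if she alone switched to abstaining.

This is equivalent to Lee's definition, under which a voter abstains whenever abstention is a best response.

**Definition 4 [Robustness].** A rule is *strongly robust* if every preference profile has an SCVE satisfying PJR. It is *$q$-robust* if every preference profile has a $q$-representative SCVE.

A strongly robust rule is $(n/k)$-robust. Say that a voter is *at her floor* if she receives her lowest feasible utility with probability one.

**Observation 1.** *A voter at her floor strictly prefers any lottery that gives her more with positive probability. No lottery is worse for her, so a voter who is at her floor in an SCVE abstains.*

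Theorems 2 and 3 use no other property of preferences over lotteries. They therefore also hold for expected-utility voters with strictly increasing utilities.

## 3 What robustness gives to coalitions

A coalition $S$ *can force* $T\subseteq C$ if it has ballots under which all of $T$ is elected with probability one, whatever the other voters do.

Robustness asks for only one good equilibrium at each profile, yet it gives coalitions this power. The reason is that a group must be represented even when everyone else wants the opposite.

**Lemma 1.** *Under a $q$-robust rule, every coalition $S$ can force every set $T$ with $|S|\ge|T|q$.*

*Proof.* Let the members of $S$ approve exactly $T$, and let all other voters approve exactly $C\setminus T$. Take a $q$-representative SCVE. It elects $T$ with probability one, which suffices if $S=N$.

Otherwise, every voter outside $S$ is at her floor, with utility $k-|T|$. Keep the ballots of $S$ fixed. If some ballots of $N\setminus S$ excluded a member of $T$ with positive probability, all of $N\setminus S$ would gain by Observation 1. So no such ballots exist. ∎

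**Theorem 1.** *Under a strongly robust rule, every strong equilibrium lies in the core. The rule need not be anonymous or deterministic.*

*Proof.* Let $W$ be in the support of a strong equilibrium, and suppose $T$ improves a non-empty $S$ with $|S|\ge|T|n/k$. By Lemma 1, $S$ can force $T$. This raises the worst-case utility of each $i\in S$ from at most $u_i(W)$ to at least $u_i(T)$, a contradiction. ∎

Thus the strongly robust rules are exactly those that always have an SCVE and satisfy PJR in every SCVE. Lee's question is whether one of them can be anonymous and deterministic.

## 4 Anonymous rules: Impossibility

We begin with an example.

**Example 1.** Let $n=6$, $k=3$ and $C=\{a,b,c,d\}$. Each of the six pairs of candidates is the approval set of one voter. Suppose an anonymous deterministic rule is strongly robust, and take an SCVE. After renaming candidates, its outcome is $\{a,b,c\}$.

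The voters approving $\{a,d\}$, $\{b,d\}$ and $\{c,d\}$ are at their floor, so they abstain. By Lemma 1, two of them have ballots that elect $d$. Casting these ballots unseats someone, say $a$. By anonymity, the outcome is the same when the ballots are cast by the voters approving $\{b,d\}$ and $\{c,d\}$. Both of these voters gain, a contradiction.

The general argument is the same. The rule decides whom to unseat without knowing which absentees have turned out. We need a profile in which every such decision benefits enough absentees.

Say that a lottery *leaves $s$ seats to chance* if exactly $k-s$ candidates are elected with probability one. For $F\subseteq C$ let
$$Z(F)=\{i\in N: D_i\subseteq F\}.$$

**Lemma 2.** *Let the rule be anonymous and $q$-robust. Let $v,t$ be integers with $0\le v<t\le\min\{k,\,m-k+v\}$. Suppose a preference profile satisfies*
$$|Z(F)\setminus Z(F')|\ge tq\quad\text{for all }F'\subset F\subseteq C\text{ with }|F|=k-v,\ |F'|=k-t. \tag{1}$$
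*Then every SCVE at this profile leaves more than $v$ seats to chance.*

*Proof.* Suppose an SCVE elects a set $F$ of $k-v$ candidates with probability one. Every committee $K$ gives voter $i$ utility $k-|K\cap D_i|$. Hence all voters in $Z(F)$ are at their floor, and they abstain.

Put $g=\lceil tq\rceil$. By (1) there is a set $S_0\subseteq Z(F)$ of size $g$. Since $|C\setminus F|=m-k+v\ge t$, there is a set $T\subseteq C\setminus F$ of size $t$. By Lemma 1, $S_0$ has ballots that force $T$. Let $L'$ be the lottery obtained when $S_0$ casts them and the others keep their equilibrium ballots. Fix a committee $K$ in the support of $L'$.

Since $T\subseteq K$, we have $|K\cap F|\le k-t$. Choose $F'$ of size $k-t$ with $K\cap F\subseteq F'\subset F$. By (1) there is a set $S\subseteq Z(F)\setminus Z(F')$ of size $g$.

Now let $S$, in place of $S_0$, deviate from the equilibrium by casting the same $g$ ballots. All of $S\cup S_0$ abstain in the equilibrium, so the two resulting ballot profiles are permutations of each other. By anonymity, $S$ obtains $L'$.

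Each $i\in S$ has $D_i\subseteq F$ and $D_i\not\subseteq F'$, so $D_i\not\subseteq K$. Thus $K$ gives her more than her floor. By Observation 1 every member of $S$ gains, a contradiction. ∎

For $v=0$ and $t=1$, condition (1) is a covering condition of the kind that defines superimposed codes [8]. We will mostly meet it with the following profile $A^d$. Each $d$-subset of $C$ is the disapproval set of $\lfloor n/\binom md\rfloor$ voters, and the remaining voters approve everyone. At $A^d$,
$$|Z(F)\setminus Z(F')|=\left\lfloor \frac{n}{\binom md}\right\rfloor\left[\binom{k-v}{d}-\binom{k-t}{d}\right]. \tag{2}$$
Consequently (1) holds with $q=\alpha n$, for all sufficiently large $n$, whenever
$$\frac{\binom{k-v}{d}-\binom{k-t}{d}}{\binom md}>t\alpha. \tag{3}$$

**Theorem 2 [Impossibility for deterministic rules].** *Consider anonymous deterministic rules.*

*(a) None is strongly robust if $m=k+1$ and either $k\ge4$ and $k$ divides $n$, or $k=3$ and $6$ divides $n$.*

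*(b) None is strongly robust if $m(m-1)(m-2)<3k(k-1)(k-2)$ and $n$ is sufficiently large.*

*(c) None is $(n/4)$-robust if $m=k+1$, $k\ge4$ and $n$ is sufficiently large.*

*Proof.* A deterministic rule leaves no seat to chance. By Lemma 2, it suffices to give a profile satisfying (1) with $v=0$ and $t=1$, since that profile then has no SCVE. For these values the bracket in (2) equals $\binom{k-1}{d-1}$.

(a) For $k=3$ use $A^2$. Then (2) equals $2n/6=n/k$.

For $k\ge4$, split the voters into $k$ groups of size $n/k$. Since $\binom k2\ge k+1$, we can assign a different pair of groups to each candidate. Let each candidate be disapproved by exactly the voters in its pair. Write $F=C\setminus\{c\}$ and $F'=F\setminus\{w\}$. Some group belongs to the pair of $w$ but not to the pair of $c$. Its $n/k$ members lie in $Z(F)\setminus Z(F')$.

(b) Use $A^3$. The left side of (3) is
$$\frac{3(k-1)(k-2)}{m(m-1)(m-2)}>\frac1k.$$

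(c) Use $A^d$ with $d=\lfloor(k+1)/2\rfloor$. The left side of (3) is
$$\frac{d(k+1-d)}{k(k+1)}\ge\frac{k(k+2)}{4k(k+1)}>\frac14.\qquad ∎$$

The range in (b) extends to $m=(3^{1/3}-o(1))k$. In (c), all but one of the candidates are elected. Even so, a quarter of the voters who approve the same single candidate cannot be assured of that candidate's election.

**Remark 1.** For $m=k+1$, part (c) is tight up to a factor of about two, since some anonymous deterministic rule is $(\lfloor n/2\rfloor+1)$-robust. The cost of voting is also essential to part (a). If $m=k+1$ and $k$ divides $n$, some anonymous deterministic rule always has a strong equilibrium satisfying PJR. Both claims are proved in the appendix.

### 4.1 How many seats must be left to chance?

GreedyMonroe fills unclaimed seats by lottery. One might hope that a random seat or two would lift the voters off their floors and restore equilibrium. The next result shows that this hope fails. A larger coalition can claim the uncertain seats and some of the certain ones as well.

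**Theorem 3 [Lower bound on randomisation].** *In each case below, for all sufficiently large $n$, there is a profile at which every SCVE of every anonymous strongly robust rule leaves more than $\delta k$ seats to chance.*

*(a) $k=13j$ and $m=14j$ for an integer $j\ge1$, with $\delta=1/13$.*

*(b) $m=\lfloor\gamma k\rfloor$ for a fixed $\gamma\in(1,3^{1/3})$ and sufficiently large $k$, with $\delta>0$ depending only on $\gamma$.*

*Proof.* We apply Lemma 2 after checking (3) with $\alpha=1/k$.

(a) Take $d=5$, $v=j$ and $t=2j=m-k+v$. Expanding the binomial coefficients gives
$$120\left[13\binom{12j}{5}-13\binom{11j}{5}-2\binom{14j}{5}\right]=65505j^5-24030j^4-11445j^3+4650j^2-360j.$$
This is positive for $j\ge1$, because $65505>24030+11445+360$. So the left side of (3) exceeds $2/13=t/k$.

(b) Since $\gamma^3<3$, there is $\tau\in(0,\gamma-1)$ with $1-(1-\tau)^3>\tau\gamma^3$. By continuity there is $\delta\in(0,\tau)$ with
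$$(1-\delta)^3-(1-\tau)^3>\tau\gamma^3.$$
Take $d=3$, $v=\lfloor\delta k\rfloor$ and $t=\lfloor\tau k\rfloor$. For large $k$ we have $v<t\le m-k\le k$. As $k\to\infty$, the left side of (3) tends to $[(1-\delta)^3-(1-\tau)^3]/\gamma^3$ and the right side tends to $\tau$. So (3) holds for large $k$, and at least $v+1>\delta k$ seats are left to chance. ∎

## 5 Party-seat elections: Existence

We now turn to the party-seat reformulation mentioned in [10], which is the party-approval model of [3]. In this section $C$ is a set of at least two parties, each able to fill all $k\ge2$ seats, and $A_i\subseteq C$.

An *allocation* $T$ is a multiset of parties. It gives $T(c)$ seats to party $c$, has size $|T|$, and yields utility $u_i(T)=\sum_{c\in A_i}T(c)$. Outcomes are allocations of size $k$. The definitions of PJR, the core and strong robustness apply on regarding each party as $k$ identical candidates.

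An outcome is in the *Droop core* if no $T$ improves a coalition $S$ with $|S|>|T|n/(k+1)$. This implies membership of the core. The quota cannot be lowered in general, as $k+1$ equal groups supporting different parties show.

**Theorem 4.** *In the party-seat model, for every $n$ and every $k\ge2$, there is an anonymous deterministic rule under which every profile has an SCVE and every strong equilibrium lies in the Droop core. In particular, the rule is strongly robust.*

There are two difficulties. Unrepresented voters abstain, so the represented voters must defend the outcome alone. Also, the rule cannot tell defenders from deviators. It must honour the defences of several rival groups at once, using only $k$ seats in total.

### 5.1 An outcome that its supporters can defend

Fix a default party $c_0$. Call voter $i$ *indifferent* if $A_i\in\{\emptyset,C\}$. For a profile $A$ and an outcome $W$, let
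$$P(A,W)=\{i: A_i\ne C\text{ and }u_i(W)>0\}.$$
These voters will turn out in equilibrium. If an allocation of size at most $k$ improves $S$ over $W$, then no member of $S$ is indifferent. Each member of $S\setminus P(A,W)$ then has $u_i(W)=0$.

**Lemma 3.** *For every profile $A$ there is an outcome $W$ such that, with $P=P(A,W)$, the following hold.*

*(a) If $|T|\le k$ and $T$ improves a non-empty $S$, then*
$$|T|\ge\frac{(k+1)|S|}{|P\cup S|}.$$
*The inequality is strict if $T(c_0)>0$.*

*(b) If at least two voters are not indifferent, then $|P|\ge2$.*

*Proof.* Discard the indifferent voters. Choose $W$ to maximise the PAV score $\sum_i\sum_{s=1}^{u_i(W)}1/s$ and, subject to this, to maximise $W(c_0)$.

Fix a party $c$, and let $W^+$ be $W$ with an extra seat for $c$. Removing a seat of party $e$ from $W^+$ lowers the score by
$$\lambda(e)=\sum_{i:\,e\in A_i}\frac1{u_i(W^+)}.$$
Summed over the $k+1$ seats, these losses equal the number of voters with $u_i(W^+)>0$. That number is $|P|+z$, where $z$ counts the voters outside $P$ who approve $c$. Optimality of $W$ gives $\lambda(e)\ge\lambda(c)$ for every party $e$ in $W^+$. Hence $(k+1)\lambda(c)\le|P|+z$.

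Put $h_i=(k+1)/(u_i(W)+1)$ for $i\in P$, and $h_i=k$ for $i\notin P$. Subtracting $z$ from the last inequality gives
$$\sum_{i:\,c\in A_i}h_i\le|P|. \tag{4}$$
If $c=c_0$, the tie-breaking gives $\lambda(e)>\lambda(c_0)$ for each $e\ne c_0$ in $W$. So (4) is strict for $c_0$ unless $W(c_0)=k$.

For (a), let $x=|S\cap P|$ and $y=|S\setminus P|$. Sum (4) over the seats of $T$ and use $u_i(T)\ge u_i(W)+1$ for $i\in S$. This gives
$$(k+1)x+ky\le|T||P|.$$
Since $|T|\ge1$, we may add $y\le|T|y$ to obtain $(k+1)|S|\le|T||P\cup S|$.

Suppose $T(c_0)>0$. If $W(c_0)<k$, one of the summed inequalities is strict. If $W(c_0)=k$, no member of $S$ approves $c_0$, as she would already have utility $k$. Then $T$ still improves $S$ after a seat of $c_0$ is removed. The weak inequality for that smaller allocation gives the strict one for $T$.

For (b), the claim is clear if all non-indifferent voters lie in $P$. Otherwise apply (4) to a party approved by one who does not, which gives $|P|\ge k\ge2$. ∎

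### 5.2 The voting rule

A voter who turns out casts one of two kinds of ballot.

- A *list* is a sequence of $k$ parties, with repetitions allowed. Its *platform* is the list itself.
- A *pledge* is a triple $(A',W',j)$, where $A'$ is a preference profile, $W'$ is an outcome and $j\in P(A',W')$ is a *label*. Its platform is $(A',W')$.

A *bloc* is the non-empty set of all voters with a given platform. For a pledge bloc with platform $(A',W')$, a label $j\in P(A',W')$ is *missing* if no member uses it. We write $u'_j$ for the utility defined by $A'_j$. Every label has $A'_j\ne C$.

Any voter may use any label. All choices below are resolved by fixed orders on platforms, labels and parties, so the rule is anonymous and deterministic.

**Algorithm 1.**

1. If everyone abstains, give all seats to $c_0$ and stop.
2. If there is only one bloc and it has a pledge platform $(A',W')$, do the following and stop. If no label is missing, return $W'$. Otherwise choose a missing label $j$ and give all seats to a party outside $A'_j$.
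3. Let $a$ be the number of voters who do not abstain. For each bloc $B$ set
$$\sigma_B=\frac{(k+1)|B|}{a},\qquad \ell_B=\lceil\sigma_B\rceil-1.$$
Start an allocation $T$ with $k-\sum_B\ell_B$ seats for $c_0$. For each list bloc $B$, add the first $\ell_B$ entries of its list. Declare all pledge blocs *open*. From now on, $\rho=k-|T|$ denotes the current number of unfilled seats.
4. While some open bloc $B$, with platform $(A',W')$, has a missing label $j$ with
$$u'_j(T)+\rho-\ell_B\le u'_j(W'), \tag{5}$$
add to $T$ exactly $\ell_B$ seats of a party outside $A'_j$, and close $B$.
5. If $\rho>0$, choose an open bloc with $\ell_B>0$, and choose a party that has a seat in that bloc's $W'$. Give this party all remaining seats.

The rule is well defined. Since $\ell_B<\sigma_B$ and $\sum_B\sigma_B=k+1$, we have $\sum_B\ell_B\le k$. After step 3 and after each iteration of step 4, $\rho$ is the sum of $\ell_B$ over the open blocs.

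Step 4 serves any bloc that can use its own seats to stop a defector from gaining, however the other seats are filled. Step 5 serves all remaining blocs together by concentrating their seats on one party. That step relies on each party having enough candidates.

### 5.3 Proof of Theorem 4

*Every strong equilibrium lies in the Droop core.* Suppose $T$ improves $S$ and $|S|>|T|n/(k+1)$, so that $|T|\le k$. Let all of $S$ cast one list beginning with the seats of $T$. Their bloc $B$ has $\sigma_B\ge(k+1)|S|/n>|T|$, so $\ell_B\ge|T|$. The new outcome contains $T$, and every member of $S$ gains.

*The equilibrium.* First suppose at most one voter is not indifferent. If there is none, or she approves $c_0$, let everyone abstain. Otherwise let her alone cast a list of $k$ copies of an approved party. Her ballot raises her utility from $0$ to $k$. In both cases everyone has maximum utility, and we have an SCVE.

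Now suppose at least two voters are not indifferent, and take $W$ and $P$ from Lemma 3. Let each $i\in P$ cast $(A,W,i)$, and let the others abstain. The outcome is $W$. If a single $i\in P$ abstains, the bloc survives because $|P|\ge2$. Its only missing label is $i$, so step 2 gives her utility $0<u_i(W)$. It remains to rule out coalitional deviations.

*No coalition gains.* Suppose a non-empty coalition $S$ deviates and obtains an outcome $K$ that improves $S$. If $P\subseteq S$, Lemma 3(a) gives $k\ge k+1$. So some member of $P$ does not deviate, and there is a bloc $B$ with platform $(A,W)$. Let $R$ be its set of missing labels. Then $R\subseteq S\cap P$.

If $B$ is the only bloc, then either $K=W$ or a member of $R$ gets utility $0$. Both are impossible, so there are at least two blocs.

If step 4 closes $B$ using $j\in R$, then $j$ gains nothing from the $\ell_B$ seats added at that point, and at most $\rho-\ell_B$ from later seats. By (5), $u_j(K)\le u_j(W)$, which is impossible. So $B$ stays open.

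We next extract a subcoalition of $S$ that is large relative to turnout. Only members of $P\cup S$ can have voted, so there is a set $X\subseteq S\setminus P$ of size $\max\{0,a-|P|\}$. Put $S'=R\cup X$. Then
$$|P\cup S'|\ge a,\qquad |P\cup S'|-|S'|=|P|-|R|\le|B|.$$
Since $|B|<a$, the set $S'$ is non-empty, and
$$\frac{(k+1)|S'|}{|P\cup S'|}\ge(k+1)\left(1-\frac{|B|}{a}\right)=k+1-\sigma_B. \tag{6}$$

Let $T$ and $\rho$ have their values at the end of step 4. We claim that some allocation $T'$ of size $k-\ell_B$ contains $T$ and improves $S'$. If $\rho=0$, then $\ell_B=0$ and we take $T'=K$. Otherwise let $c$ be the party chosen in step 5, and let $T'$ be $T$ with $\rho-\ell_B$ further seats for $c$. We check each member of $S'$.

- Let $j\in R$. If $c\notin A_j$, then $u_j(T')=u_j(K)>u_j(W)$. If $c\in A_j$, then $u_j(T')=u_j(T)+\rho-\ell_B>u_j(W)$, because (5) fails when step 4 ends.
- Let $i\in X$, so that $u_i(W)=0<u_i(K)$. If $\rho>\ell_B$, the same parties appear in $T'$ and $K$, so $u_i(T')>0$. If $\rho=\ell_B$, then $B$ is the only open bloc with a positive number of seats. In that case $c$ has a seat in $W$, so $c\notin A_i$ and $u_i(T')=u_i(K)>0$.

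This proves the claim. Lemma 3(a) and (6) now give
$$k+1-\lceil\sigma_B\rceil=|T'|\ge\frac{(k+1)|S'|}{|P\cup S'|}\ge k+1-\sigma_B.$$
Thus $\sigma_B$ is an integer and equality holds throughout. By the strict part of Lemma 3(a), $T'(c_0)=0$.

However, $B$ contributes $1$ to the sum $\sum_{B'}(\sigma_{B'}-\ell_{B'})$ over all blocs, and every other bloc contributes a positive amount. As there are at least two blocs, $\sum_{B'}\ell_{B'}<k$. So step 3 gave $c_0$ a seat, and $T'(c_0)>0$. This contradiction completes the proof. ∎

**Remark 2.** Theorem 4 fails for ordinary costly voting equilibria, where only single voters may deviate. Lee's argument carries over as follows. Let $k=2$ and let the approval sets be $\{a\},\{b\},\{c\},\emptyset$. In any equilibrium some party, say $c$, has no seat, so voters 3 and 4 abstain. Now let voter 4 approve $\{c\}$. By anonymity she has no profitable deviation, since voter 3 has none. The same ballots remain an equilibrium, and they violate PJR.

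**Remark 3.** The rule runs in polynomial time, and a deserving coalition needs only a list to claim its seats. The equilibrium we construct does use long ballots, each describing the preference profile, as an accurate poll might. The theorem shows what is attainable with the unrestricted ballots that Lee's impossibility theorem allows. We make no such claim for ordinary approval ballots.

## 6 Conclusion and outlook

Coalitional deviations remove the coordination failures behind Lee's impossibility theorem, but they can also remove every equilibrium. In the ranges of Theorems 2 and 3, an anonymous deterministic rule cannot guarantee a single proportional SCVE, and an anonymous randomised rule would have to leave a constant fraction of the seats to chance. When voters approve parties that can fill every seat, an anonymous deterministic rule guarantees both existence and the Droop core.

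Several questions remain. Our lower bounds use voters who disapprove of few candidates. They do not settle the candidate model for $m\ge3^{1/3}k$, or under Lee's condition that everyone disapproves of at least $k$ candidates. We also do not know whether an anonymous randomised rule can be strongly robust in the range of Theorem 3, or whether Theorem 4 can be achieved with short ballots.

## A Appendix

### A.1 Omitted proofs for Remark 1

Throughout, $m=k+1$, so an outcome is determined by the candidate it excludes.

*A majority quota is attainable.* Let $g=\lfloor n/2\rfloor+1$ and fix two candidates $a,b$. Exclude $b$ if at least $g$ voters turn out, and exclude $a$ otherwise.

If at least $g$ voters approve $a$ but not $b$, let exactly $g$ of them turn out. Each is pivotal, and any coalition that changes the outcome contains one of them, who then loses. Otherwise let everyone abstain. Changing the outcome then needs $g$ voters, and fewer than $g$ would gain. In both cases we have an SCVE.

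Since $2g>n$, Definition 2 constrains only single candidates. The SCVE elects $a$ if $g$ voters approve exactly $\{a\}$, and elects $b$ if $g$ voters approve exactly $\{b\}$. All other candidates are always elected. ∎

*Free voting.* This is an instance of Peleg's feasible elimination procedure [13]. Suppose $k$ divides $n$. Give $k$ candidates the threshold $\beta(c)=n/k$ and give the last candidate threshold $1$, so the thresholds sum to $n+1$. Each voter names a candidate or abstains. Exclude the first candidate $c$ with fewer than $\beta(c)$ votes.

Any $\ell n/k$ voters can force any $\ell$ candidates. As in the proof of Theorem 1, every strong equilibrium therefore lies in the core.

To construct one, start with all voters and candidates. While at least two candidates remain, let each remaining voter point to a remaining candidate, choosing one she approves if possible. The number of remaining voters is one less than the sum of the remaining thresholds. So some $c$ is pointed to by at least $\beta(c)$ voters. Let exactly $\beta(c)$ of them vote for $c$, and remove these voters and $c$. When a single candidate $x$ remains, let the remaining voters abstain. The rule excludes $x$.

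To exclude some $c\ne x$ instead, a coalition must contain a voter who voted for $c$. That voter either approves $c$ or disapproves $x$, so she does not gain. ∎
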